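\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cH}{\mathscr{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\title{Weight Distributions of Maximum Hermitian Rank Distance Codes of Distance Two and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
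\maketitle

\begin{abstract}
A linear code of $t\times t$ Hermitian matrices over $\F_{q^2}$ that meets the Singleton bound is called a Maximum Hermitian Rank Distance (MHRD) code. When its minimum distance $d$ is odd, its weight distribution is determined by $q$, $t$ and $d$. To our knowledge, this was known to fail only for $d=2$. In this paper it is shown to fail for $d=4$ as well. For every prime power $q$ and every $t\equiv2\pmod 4$ with $t\ge10$, we construct MHRD codes of distance $4$ whose duals have distance only $t/2$, and we find their weight distributions exactly. At least two weight distributions occur for each such $q$ and $t$, and at least three if $q$ is odd. For $d=2$ we show that the weight distributions satisfy only the trivial linear relations, and that their number is $q^{\Theta(t^2)}$ once $t$ is large in terms of $q$. Even distances with $6\le d<t$ remain open.
\end{abstract}

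\section{Introduction}

Optimal error-correcting codes often have more regularity than their definition demands. All maximum distance separable codes with the same parameters have the same weight distribution, and Delsarte \cite{Delsarte} proved the corresponding result for maximum rank distance codes of rectangular matrices. For these codes the number of words of each weight can be found without knowing how the code was built.

For Hermitian matrices the situation depends on the parity of the minimum distance $d$. Schmidt \cite{Schmidt} proved that a linear code of order $t$ has at most $q^{t(t-d+1)}$ words, and found the weight distribution of the codes attaining this bound when $d$ is odd. Friedlander \cite[Proposition 6.8]{Friedlander} recovered that distribution from a functional form of the MacWilliams identity and its moments. The formula makes sense for every $d$, and we call it the standard distribution.

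Less is known when $d$ is even. Schmidt \cite{Schmidt} reports a computer search with $q=d=2$, which found exactly four weight distributions for $t=3$ and at least three for $t=4$. Trombetti and Zullo \cite[Theorem 5.5]{TZ} observed that the matrices with zero diagonal, which form an MHRD code with $d=2$, do not form a $1$-design. They also showed that Schmidt's codes of odd order and even distance are designs of high strength \cite[Theorem 5.3]{TZ}, so those codes do have the standard distribution. More recently Santonastaso and Zhou \cite{SZ} constructed MHRD codes for all $t$ and $d$. We know of no earlier MHRD code with $d>2$ that has been shown to have a non-standard distribution. It therefore remained possible that ``$d$ odd'' in Friedlander's proposition could be weakened to ``$d\ne2$''.

In this paper we show that it cannot, over any finite field. Let $t=2m$ with $m\ge5$ odd. We construct MHRD codes of distance $4$ whose duals have distance $m$, whereas the standard distribution requires a dual distance of at least $t-3$. The parity checks work in two stages. Regard $\F_{q^2}^t$ as a plane over $\F_{q^t}$. The first $2t$ checks force a word of rank at most $3$ to be supported on one line of this plane, and the remaining $t$ checks deal with all the lines at once. The second stage uses a binary form $x_1^{q+1}-\eta x_2^{q+1}$ with no nontrivial zero, a device familiar from semifield constructions such as that of Zhou and Pott \cite{ZP}.

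We also measure the extent of the failure at distance $2$. There the only linear relations common to all the weight distributions are those expressing the size and the minimum distance of the code. For $t$ large in terms of $q$, the number of distributions lies between $q^{t^2/1400}$ and $q^{t^2}$.

The paper is arranged as follows. Section \ref{sec:prelim} recalls the definitions and characterises the codes with the standard distribution. Section \ref{sec:families} gives a family of such codes for comparison, and then the new codes of distance $4$. The weight distributions of the new codes are found in Section \ref{sec:weights}. Distance $2$ is treated in Section \ref{sec:two}.

Our results do not decide whether a non-standard distribution occurs for even $d$ with $6\le d<t$, or for $d=4$ at the remaining orders $t>4$. These seem to be the natural next questions.

\section{Preliminaries}\label{sec:prelim}

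\subsection{Hermitian Matrices and Forms}

Our notation follows \cite{Friedlander}. Let $q$ be a prime power, $b=-q$ and $\sigma_i=i(i-1)/2$. The conjugate transpose is denoted by $\dag$, and $\cH_{q,t}$ is the $\F_q$-space of $t\times t$ Hermitian matrices over $\F_{q^2}$, with inner product $\langle H,J\rangle=\operatorname{tr}(HJ)$.

We identify $J\in\cH_{q,t}$ with the \textbf{\textit{form}} $h(v)=v^\dag Jv$. These forms are exactly the quadratic forms over $\F_q$ satisfying $h(\lambda v)=\lambda^{q+1}h(v)$ for $\lambda\in\F_{q^2}$. By fixing a basis we may replace $\F_{q^2}^t$ by any space $V$ of dimension $t$ over $\F_{q^2}$. The \textbf{\textit{radical}} of $h$ is the kernel of $J$, which is also the radical of the polar form $h(v+v')-h(v)-h(v')$. Its dimension over $\F_{q^2}$ is the \textbf{\textit{corank}} $\kappa(h)$.

Every Hermitian matrix is congruent to $\diag(1,\ldots,1,0,\ldots,0)$. So a matrix $H$ of rank $r$ equals $\sum_{i=1}^r v_iv_i^\dag$ for some linearly independent $v_1,\ldots,v_r$, and then
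\begin{equation}\label{eq:pairing}
\langle H,h\rangle=\sum_{i=1}^r h(v_i).
\end{equation}
Fix a nontrivial additive character $\psi$ of $\F_q$. Since $\sum_{\lambda\in\F_{q^2}}\psi(\lambda^{q+1})=b$, diagonalising $h$ also gives
\begin{equation}\label{eq:gauss}
\sum_{v\in V}\psi(h(v))=b^{\dim V+\kappa(h)}.
\end{equation}

\subsection{MHRD Codes and the Standard Distribution}

A \textbf{\textit{code}} is an $\F_q$-subspace $\cC\subseteq\cH_{q,t}$. We write $c_i$ and $c_i'$ for the numbers of matrices of rank $i$ in $\cC$ and $\cC^\perp$, and $d$ and $d'$ for their minimum distances. The Singleton bound \cite[Theorem 1]{Schmidt} states that
\begin{equation}\label{eq:singleton}
|\cC|\le q^{t(t-d+1)},
\end{equation}
and $\cC$ is \textbf{\textit{MHRD}} if equality holds.

The negative-$q$ Gaussian coefficient is
\[
\gb{n}{k}=\prod_{i=0}^{k-1}\frac{b^n-b^i}{b^k-b^i}.
\]
It vanishes for $0\le n<k$ and has sign $(-1)^{k(n-k)}$ for $n\ge k$. The moments of the MacWilliams identity \cite[Proposition 6.1]{Friedlander}, also found in the proof of \cite[Theorem 1]{Schmidt}, are
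\begin{equation}\label{eq:moments}
\sum_{i=0}^{j}\gb{t-i}{t-j}c_i=\frac{(-b^t)^j}{|\cC^\perp|}\sum_{i=0}^{t-j}\gb{t-i}{j}c_i'\qquad(0\le j\le t).
\end{equation}
For codes of a given size, they relate the two weight distributions by an invertible linear map.

\begin{defn}
The \textbf{\textit{standard distribution}} for $q,t,d$ has $\hat c_0=1$, $\hat c_r=0$ for $0<r<d$, and
\[
\hat c_r=\gb{t}{r}\sum_{j=d}^r(-1)^{r-j}b^{\sigma_{r-j}}\gb{r}{j}\left(\frac{(-b^t)^j}{q^{t(d-1)}}-1\right)\qquad(d\le r\le t).
\]
\end{defn}

The argument of \cite[Theorem 3]{Schmidt} and \cite[Proposition 6.8]{Friedlander} gives the following when the contribution of the dual is retained.

\begin{prop}\label{prop:standard}
For an MHRD code of distance $d$ and $d\le r\le t$,
\begin{equation}\label{eq:deviation}
c_r=\hat c_r+\sum_{j=d}^r(-1)^{r-j}b^{\sigma_{r-j}}\gb{t-j}{t-r}\frac{(-b^t)^j}{q^{t(d-1)}}\sum_{i=1}^{t-j}\gb{t-i}{j}c_i'.
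\end{equation}
If $d$ is even, the code has the standard distribution if and only if $d'>t-d$.
\end{prop}

\begin{proof}
For $j\ge d$, move the term $i=0$ on the left of \eqref{eq:moments} to the right. This gives an expression for $a_j=\sum_{i=d}^j\gb{t-i}{t-j}c_i$. By the inversion formula \cite[Lemma 6.7]{Friedlander},
\[
c_r=\sum_{j=d}^r(-1)^{r-j}b^{\sigma_{r-j}}\gb{t-j}{t-r}a_j,
\]
and \eqref{eq:deviation} follows from $\gb{t-j}{t-r}\gb{t}{j}=\gb{t}{r}\gb{r}{j}$. If $d'>t-d$, all the inner sums in \eqref{eq:deviation} vanish. Conversely, for even $d$ we have $c_d-\hat c_d=q^t\sum_{i=1}^{t-d}\gb{t-i}{d}c_i'$, in which every coefficient is positive.
\end{proof}

\subsection{Extension Fields}

Let $L$ be a finite extension of $\F_{q^2}$. We write $\Tr$ for the trace from $L$ to $\F_q$ and $N$ for the norm from $L$ to $\F_{q^2}$. Let $\Gamma$ be the group of $(q+1)$th powers in $L^*$. Then $L^*/\Gamma$ is cyclic of order $q+1$, and $a\in\Gamma$ if and only if $N(a)\in\F_q^*$.

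Field automorphisms act on vectors and matrices entrywise. A subspace of $L^r$ is \textbf{\textit{rational}} if it has a basis in $\F_{q^2}^r$. By Galois descent, this holds if and only if it is stable under a generator of $\operatorname{Gal}(L/\F_{q^2})$.

\begin{lem}\label{lem:moore}
If the columns of $X\in L^{s\times r}$ are linearly independent over $\F_{q^2}$, then no proper rational subspace of $L^r$ contains the rows of $X$.
\end{lem}

\begin{proof}
Such a subspace is annihilated by a nonzero vector of $\F_{q^2}^r$, which gives a dependence among the columns.
\end{proof}

\section{Two Families of MHRD Codes}\label{sec:families}

In this section and the next, $t$ is even, $L=\F_{q^t}$ and $\eta\in L^*\setminus\Gamma$. We take $V=L^2$, which has dimension $t$ over $\F_{q^2}$.

\subsection{Codes with the Standard Distribution}

The existence of MHRD codes for all even $t$ and $d$ is due to Santonastaso and Zhou \cite{SZ}. We need to know the dual distance as well, so we give a version of their construction in which it can be read off. The map $F$ below plays the part of their skew indeterminate.

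\begin{prop}\label{prop:comparison}
For all even $t$ and $d$ with $2\le d\le t$, there is an MHRD code in $\cH_{q,t}$ of distance $d$ with $d'>t-d$, and hence with the standard distribution.
\end{prop}

\begin{proof}
For each $r\ge1$, define a symplectic form and a semilinear bijection on $L^r\oplus L^r$ by
\[
\omega\big((u,w),(u',w')\big)=u\cdot w'-w\cdot u',\qquad F(u,w)=(w^q,\eta u^q).
\]
They satisfy $\omega(Fz,Fz')=-\eta\,\omega(z,z')^q$. Given $v_1,\ldots,v_r\in V$ independent over $\F_{q^2}$, let $y_1,y_2$ be the rows of the matrix with these columns, and put $z=(y_1,y_2^q)$.

We claim that an $F$-stable $L$-subspace $U$ containing $z$ is the whole space. We have $F^t(u,w)=(N(\eta)^qu,N(\eta)w)$, and the two scalars differ, so $U=U_1\oplus U_2$ with $U_1,U_2\subseteq L^r$. Stability under $F$ gives $U_2^q\subseteq U_1$ and $U_1^q\subseteq U_2$. Thus $U_1$ is rational and contains $y_1$ and $y_2$, and the claim follows from Lemma \ref{lem:moore}.

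Now let $\cD$ consist of the forms
\[
h(x)=\sum_{j=1}^{d-1}\Tr\big(a_j\,\omega(\xi,F^j\xi)\big),\qquad \xi=(x_1,x_2^q),\quad a_j\in L.
\]
Suppose that $\sum_{i=1}^rv_iv_i^\dag\in\cD^\perp$ has rank $r$, where $1\le r<d$. By \eqref{eq:pairing}, $\omega(z,F^jz)=0$ for $1\le j<d$. So $z,Fz,\ldots,F^{d-1}z$ are pairwise orthogonal and span a space of dimension at most $r<d$. One of them is then a combination of its predecessors, so their span is $F$-stable, contrary to the claim. As $|\cD|\le q^{t(d-1)}$, the code $\cD^\perp$ is MHRD of distance $d$ by \eqref{eq:singleton}.

Finally let $h\in\cD$ be nonzero. Since $\omega(\xi,F^j\xi')$ is a nonzero constant times $\omega(\xi',F^{-j}\xi)^{q^j}$, the polar form of $h$ can be written as
\[
\Tr\,\omega\Big(\xi',\sum_{0<|j|<d}a_jF^j\xi\Big),
\]
where $a_{-j}\in L$ vanishes exactly when $a_j$ does. If $v_1,\ldots,v_r$ is a basis of the radical, then $\sum_{0<|j|<d}a_jF^jz=0$. The vectors $F^jz$, $j\in\mathbb Z$, therefore span a space of dimension at most $2(d-1)$. The claim gives $r\le d-1$, as required.
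\end{proof}

\subsection{Codes of Distance Four with Small Dual Distance}

From here to the end of Section \ref{sec:weights}, let $t=2m$ with $m\ge5$ odd, and put $Q=q^m$ and $K=\F_Q$. For $x\in L$ write
\[
\overline x=x^Q,\qquad x^\tau=x^{qQ}.
\]
As $m$ is odd, the bar extends conjugation on $\F_{q^2}$, and we extend $\dag$ accordingly. The map $\tau$ generates $\operatorname{Gal}(L/\F_{q^2})$ because $\gcd(m+1,2m)=2$. Also $K^*\subseteq\Gamma$, because $q+1$ divides $Q+1$. For row vectors $y,z\in L^r$ put
\[
(y\mid z)=\sum_i y_i\overline{z_i},\qquad f(y,z)=(y\mid z^\tau)=\sum_iy_iz_i^q,\qquad f(y)=f(y,y).
\]
Orthogonality in $L^r$ will refer to the nondegenerate Hermitian form $(\,\cdot\mid\cdot\,)$.

\begin{defn}
For $s\times s$ matrices $A=A^\dag$ and $B$ over $L$, define a form on column vectors $x\in L^s$ by
\[
h_{A,B}(x)=\Tr_{K/\F_q}(x^\dag Ax)+\Tr(x^{\tau\dag}Bx).
\]
Taking $s=2$, let
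\[
\cD_\eta=\big\{h_{A,B}: A=A^\dag,\ B=\diag(a,-\eta a),\ a\in L\big\},\qquad \cC_\eta=\cD_\eta^\perp.
\]
For these forms the second summand is $\Tr\big(a(x_1^{q+1}-\eta x_2^{q+1})\big)$.
\end{defn}

\begin{thm}\label{thm:mhrd}
The code $\cC_\eta$ is MHRD of distance $4$.
\end{thm}

\begin{proof}
Suppose that $\sum_{i=1}^rv_iv_i^\dag\in\cC_\eta$ has rank $r$, where $1\le r\le3$. Let $X\in L^{2\times r}$ have columns $v_1,\ldots,v_r$ and rows $y_1,y_2$. By \eqref{eq:pairing},
\[
XX^\dag=0,\qquad f(y_1)=\eta f(y_2).
\]
The first equation says that $y_1$ and $y_2$ span a totally isotropic subspace. Its dimension is at most $r/2<2$, so $y_i=\lambda_iy$ with $y\ne0$, $(y\mid y)=0$ and $(\lambda_1,\lambda_2)\ne(0,0)$. The second equation becomes
\[
(\lambda_1^{q+1}-\eta\lambda_2^{q+1})f(y)=0.
\]
Since $\eta\notin\Gamma$, we get $(y\mid y^\tau)=0$. Hence $y$ and $y^\tau$ also span a totally isotropic subspace, and so $y^\tau\in Ly$. By Lemma \ref{lem:moore}, $Ly=L^r$, which is impossible as $y$ is isotropic.

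There are $Q^6=q^{3t}$ pairs $(A,a)$, so $|\cC_\eta|\ge q^{t(t-3)}$. The result follows from \eqref{eq:singleton}, which also shows that distinct pairs give distinct forms.
\end{proof}

We now turn to the dual. The polar form of $h_{A,B}$ is $\Tr(x'^\dag Ax+x'^{\tau\dag}Bx+x^{\tau\dag}Bx')$. Applying $\tau^{-1}$ to the second term and the bar to the third, we see that the radical is given by
\begin{equation}\label{eq:radical}
Ax+(Bx)^{\tau^{-1}}+B^\dag x^\tau=0.
\end{equation}
The last part of the next lemma is a matrix version of the norm condition of Gow and Quinlan \cite{GQ}.

\begin{lem}\label{lem:corank}
If $B$ is invertible, then $\kappa(h_{A,B})\le2s$. If equality holds and the columns of $X$ are a basis of the radical, then $Y=\binom{X}{X^\tau}$ is invertible, and $\det B\in\Gamma$.
\end{lem}

\begin{proof}
Let the columns of $X\in L^{s\times\kappa}$ be a basis of the radical. Applying $\tau$ to \eqref{eq:radical} gives
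\[
Y^\tau=\begin{pmatrix}0&I\\-(B^{\tau\dag})^{-1}B&-(B^{\tau\dag})^{-1}A^\tau\end{pmatrix}Y.
\]
So the row space of $Y$ is rational, and equals $L^\kappa$ by Lemma \ref{lem:moore}. Thus $\kappa\le2s$. In the case of equality $Y$ is invertible and $(\det Y)^\tau=(\det B)^{1-q}\det Y$. Taking norms gives $N(\det B)^{q-1}=1$.
\end{proof}

\begin{cor}\label{cor:dual}
The nonzero words of $\cC_\eta^\perp$ have rank $m$ or rank at least $t-4$, and $c_m'=(Q-1)(Q^2+1)$. In particular $d'=t/2$, and $\cC_\eta$ does not have the standard distribution.
\end{cor}

\begin{proof}
The forms with $a\ne0$ have rank at least $t-4>m$ by Lemma \ref{lem:corank}. By \eqref{eq:radical}, $h_{A,0}$ has rank $m\cdot\rank A$, and there are $(Q^4-1)/(Q+1)$ matrices $A$ of rank $1$. Now apply Proposition \ref{prop:standard}.
\end{proof}

\section{The Weight Distribution of the Codes of Distance Four}\label{sec:weights}

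By \eqref{eq:deviation} and Corollary \ref{cor:dual}, the only number still needed is $c'_{t-4}$. For an invertible $2\times2$ matrix $B$, let $n(B)$ be the number of Hermitian matrices $A$ with $\kappa(h_{A,B})=4$. Fix $\theta\in\F_{q^2}^*$ with $\overline\theta=-\theta$, so that $\theta^2\in\F_q^*\subseteq\Gamma$. Recall that the unitary group $\mathrm U_4(q)$ has order $\prod_{i=0}^3(b^4-b^i)$.

\subsection{Counting the Forms of Corank Four}

The matrix $\Omega$ in the following proof is the usual Wronskian of a self-adjoint difference equation, applied to \eqref{eq:radical}.

\begin{lem}\label{lem:wronskian}
For invertible $B$, the number of $X\in L^{2\times4}$ satisfying
\begin{equation}\label{eq:X}
XX^\dag=0,\qquad XX^{\tau\dag}=\theta B^{-1}
\end{equation}
is $n(B)\,|\mathrm U_4(q)|$.
\end{lem}

\begin{proof}
For any $X\in L^{2\times4}$, put
\[
Y=\begin{pmatrix}X\\X^\tau\end{pmatrix},\quad \Delta=\begin{pmatrix}0&-B^\dag\\B&0\end{pmatrix},\quad E=X^{\tau\dag}BX,\quad \Omega=E-E^\dag=Y^\dag\Delta Y.
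\]
Then $\Omega=\theta I$ is equivalent to $YY^\dag=\theta\Delta^{-1}$, and hence to \eqref{eq:X}. Put also $R=(BX)^{\tau^{-1}}+B^\dag X^\tau$. Since $X^\dag R=E^{\tau^{-1}}+E^\dag$, we have
\begin{equation}\label{eq:wronskian}
X^\dag R-(X^\dag R)^\dag=\Omega^{\tau^{-1}}-\Omega.
\end{equation}

Suppose that $\kappa(h_{A,B})=4$ and that the columns of $X$ are a basis of the radical. Then $R=-AX$, so \eqref{eq:wronskian} shows that $\Omega$ has entries in $\F_{q^2}$. By Lemma \ref{lem:corank}, the Hermitian matrix $\theta^{-1}\Omega$ is nonsingular. A change of basis acts on it by congruence, so exactly $|\mathrm U_4(q)|$ bases give $\Omega=\theta I$.

Conversely, let $X$ satisfy \eqref{eq:X}. Then $Y$ is invertible, so $X$ has rank $2$ and its columns are independent over $\F_{q^2}$. Its row space $W$ satisfies $W=W^\perp$. Moreover
\[
RX^\dag=(BXX^{\tau\dag})^{\tau^{-1}}+(XX^{\tau\dag}B)^\dag=(\theta+\overline\theta)I=0,
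\]
so $R=-AX$ for a unique matrix $A$. By \eqref{eq:wronskian}, $X^\dag AX$ is Hermitian, and therefore so is $A$. The columns of $X$ satisfy \eqref{eq:radical}, and by Lemma \ref{lem:corank} they are a basis of the radical of $h_{A,B}$.
\end{proof}

\begin{lem}\label{lem:count}
Let $B=\diag(a,a')$ with $aa'\in\Gamma$ and $a/a'\notin\Gamma$. Then $n(B)=(q+1)\gb{m}{4}$.
\end{lem}

\begin{proof}
The hypotheses give $a^2\notin\Gamma$, and so $a\notin\Gamma$. We first note a fact about forms in one variable. For $c\in L^*$, equation \eqref{eq:radical} for the form $\Tr(\theta cx^{q+1})$ on $L$ reads $cx=c^qx^{q^2}$. A nonzero solution has $cx^{q+1}\in\F_q^*$. So this form is nondegenerate if $c\notin\Gamma$, and it has radical $\F_{q^2}$ if $c=1$.

Call the totally isotropic subspaces of $L^4$ of dimensions $1$ and $2$ \textit{points} and \textit{lines}. There are $(Q^2+1)(Q^3+1)$ points and $(Q+1)(Q^3+1)$ lines, with $Q+1$ lines through each point. The same counts hold for rational points and lines with $q$ in place of $Q$.

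If the rows of $X$ are a basis of a line $W$, then $G=XX^{\tau\dag}$ is the Gram matrix of $f$ on $W$. Call $W$ \textit{regular} if $G$ is invertible, and call the basis \textit{adapted} if $G=\theta B^{-1}$. By Lemma \ref{lem:wronskian} we have to count adapted bases. Let $h_W$ be the form $\Tr(af(y))$ on $W$, and put
\[
g_W=\sum_{y\in W}\psi(h_W(y))=Q^2b^{\kappa(h_W)}.
\]
We evaluate $\sum_W(g_W-Q^2)$ in two ways.

\medskip\noindent\textit{Step 1: regular lines.}
Let $W$ be regular. Lemma \ref{lem:wronskian} gives $n(\theta G^{-1})>0$, so $\det G\in\Gamma$ for every basis of $W$, by Lemma \ref{lem:corank}. The polar form of $h_W$ is $\Tr(af(y,z)+af(z,y))$. Replacing $z$ by its multiples, we see that $y$ lies in the radical if and only if
\begin{equation}\label{eq:radW}
af(y,z)+\big(af(z,y)\big)^q=0\qquad\text{for all }z\in W.
\end{equation}
Suppose that this holds for some $y\ne0$. If $f(y)=0$, then for a basis $y,z$ we get
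\[
\det G=-f(y,z)f(z,y)=a^{-2}\big(af(z,y)\big)^{q+1}\notin\Gamma,
\]
a contradiction. So $f(y)\ne0$, and \eqref{eq:radW} with $z=y$ gives $f(y)\in\theta a^{-1}\F_q^*$. Choose a basis $y,z$ with $f(z,y)=0$. By \eqref{eq:radW} its Gram matrix is diagonal, and so $f(z)\in f(y)^{-1}\Gamma=\theta a'^{-1}\Gamma$. Rescaling $y$ and $z$ gives an adapted basis.

Conversely, in an adapted basis $y_1,y_2$ we have
\[
h_W(\lambda_1y_1+\lambda_2y_2)=\Tr(\theta\lambda_1^{q+1})+\Tr\big(\theta(a/a')\lambda_2^{q+1}\big),
\]
whose radical is $\F_{q^2}y_1$. Thus $W$ determines $Ly_1$, and then $Ly_2$ through $f(y_2,y_1)=0$. So $W$ has exactly $(q+1)^2$ adapted bases.

Let $\nu$ be the number of lines having an adapted basis. These lines have $g_W=-qQ^2$, and all other regular lines have $g_W=Q^2$.

\medskip\noindent\textit{Step 2: the other lines.}
The left and right kernels of $f$ on $W$ are $W\cap W^\tau$ and $W\cap W^{\tau^{-1}}$. Both contain every rational point of $W$, and if they are equal then they are rational. This leaves three kinds of line that are not regular.
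\begin{enumerate}
\item[(i)] $W$ is rational. Then $G=0$ and $g_W=Q^4$. There are $(q+1)(q^3+1)$ such lines.
\item[(ii)] $W$ contains exactly one rational point $Le$, with $e\in\F_{q^2}^4$. There are $(q^2+1)(q^3+1)(Q-q)$ such lines. Choose isotropic $e_1,e_2\in\F_{q^2}^4$ orthogonal to $e$ with $(e_1\mid e_2)=1$. Then $W$ is spanned by $e$ and $y=e_1+\rho e_2$, where $\overline\rho=-\rho$ and $\rho\notin\F_{q^2}$. Now $f(y)=\rho-\rho^\tau\in\theta K^*$, so $h_W(\mu e+\lambda y)=\Tr(\theta c\lambda^{q+1})$ with $c\in aK^*$. As $c\notin\Gamma$, we get $g_W=Q^2b^m=-Q^3$.
\item[(iii)] $W$ contains no rational point. Then $G$ has rank $1$ and the two kernels differ. In suitable coordinates $f(y)=\lambda_1\lambda_2^q$, so $g_W=Q^2$.
\end{enumerate}
Together with Step 1 this gives
\begin{equation}\label{eq:first}
Q^{-2}\sum_W(g_W-Q^2)=-(q+1)\nu+(Q+1)(q^3+1)\big((q+1)(Q-1)-(q^2+1)(Q-q)\big).
\end{equation}

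\noindent\textit{Step 3: summing over vectors.}
Let $T_r$ be the sum of $\psi(\Tr(af(y)))$ over all $y\in L^r$ with $(y\mid y)=0$. By the orthogonality of characters and \eqref{eq:gauss},
\[
T_r=\frac1Q\sum_{A\in K}b^{r(m+\kappa(h_{A,a}))},
\]
where now $s=1$. Since $a\notin\Gamma$, Lemma \ref{lem:corank} gives $\kappa(h_{A,a})\le1$. From $T_1=1$ we find that exactly $(Q+1)/(q+1)$ values of $A$ give corank $1$. Hence
\[
T_4=Q^3\big(Q+(q-1)(q^2+1)(Q+1)\big).
\]
Each nonzero isotropic vector lies on $Q+1$ lines, so $\sum_Wg_W=(Q+1)(Q^3+T_4)$, and
\begin{equation}\label{eq:second}
Q^{-2}\sum_W(g_W-Q^2)=(Q+1)\big(-Q^3+Q^2+Q-1+(q-1)(q^2+1)Q(Q+1)\big).
\end{equation}
Comparing \eqref{eq:first} and \eqref{eq:second}, we obtain
\begin{align*}
(q+1)\nu&=(Q+1)\big(Q^3-(q^3-q^2+q)Q^2-(q^5-q^4+q^3)Q+q^6\big)\\
&=(Q+1)(Q-q)(Q+q^2)(Q-q^3)\\
&=\gb{m}{4}\,|\mathrm U_4(q)|.
\end{align*}
There are $(q+1)^2\nu$ adapted bases, so Lemma \ref{lem:wronskian} completes the proof.
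\end{proof}

\subsection{Applying the MacWilliams Identity}

\begin{thm}\label{thm:weights}
Let $t=2m$ with $m\ge5$ odd, let $Q=q^m$, and let $\eta\in L^*\setminus\Gamma$. Put
\[
\varepsilon=\begin{cases}1&\text{if $q$ is even,}\\2&\text{if $q$ is odd and $\eta$ is a square in $L$,}\\0&\text{otherwise.}\end{cases}
\]
Then $\cC_\eta$ has $c'_{t-4}=\varepsilon(Q^2-1)\gb{m}{4}$, and for $4\le r\le t$,
\[
c_r=\hat c_r+(-1)^r(Q-1)\sum_{j=4}^rb^{\sigma_{r-j}}q^{t(j-3)}\gb{t-j}{t-r}\gb{m}{j}\big(Q^2+1+\delta_{j4}\,\varepsilon(Q+1)\big),
\]
where $\delta$ is the Kronecker delta. In particular,
\begin{equation}\label{eq:c4}
c_4=(q^t-1)\gb{t}{4}+q^t(Q-1)\big(Q^2+1+\varepsilon(Q+1)\big)\gb{m}{4}.
\end{equation}
\end{thm}

\begin{proof}
We have $c'_{t-4}=\sum_{a\in L^*}n(\diag(a,-\eta a))$. Note that $-1\in\Gamma$. By Lemmas \ref{lem:corank} and \ref{lem:count}, a term equals $(q+1)\gb{m}{4}$ if $\eta a^2\in\Gamma$ and is zero otherwise. The class of $\eta^{-1}$ has $\varepsilon$ square roots in the cyclic group $L^*/\Gamma$, so $\varepsilon(Q^2-1)/(q+1)$ terms are nonzero. This gives $c'_{t-4}$. Substituting it and Corollary \ref{cor:dual} into \eqref{eq:deviation} gives $c_r$.
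\end{proof}

\begin{cor}
Let $t\equiv2\pmod4$ and $t\ge10$. The MHRD codes of distance $4$ in $\cH_{q,t}$ have at least two different weight distributions, and at least three if $q$ is odd.
\end{cor}

\begin{proof}
The standard distribution occurs by Proposition \ref{prop:comparison}. The value \eqref{eq:c4} exceeds $\hat c_4$ and increases strictly with $\varepsilon$. For odd $q$ the group $L^*/\Gamma$ has even order at least $4$, so both $\varepsilon=0$ and $\varepsilon=2$ occur.
\end{proof}

\begin{exmp}
For $q=2$ and $t=10$, the dual of $\cC_\eta$ has $31\,775$ words of rank $5$ and $11\,253$ of rank $6$. The code itself has $14\,904\,677\,953$ words of rank $4$, while $\hat c_4=14\,535\,241\,281$.
\end{exmp}

\section{MHRD Codes of Distance Two}\label{sec:two}

\subsection{Linear Relations}

\begin{defn}
An \textbf{\textit{anisotropic system}} of order $k$ is a $k$-dimensional subspace of $\cH_{q,k}$ whose forms have no common nonzero zero.
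\end{defn}

By \eqref{eq:pairing}, the anisotropic systems of order $t\ge2$ are exactly the duals of the MHRD codes of distance $2$. A block diagonal sum of anisotropic systems is again one.

We fix a system $\cA_k$ of each order $k$. For odd $k$, take the forms $\Tr_{\F_{q^k}/\F_q}(ax^{q^k+1})$ on $\F_{q^{2k}}$ with $a\in\F_{q^k}$. The nonzero ones have rank $k$. For even $k$, take the dual of the code of Proposition \ref{prop:comparison} with $d=2$. Its nonzero forms have rank at least $k-1$.

\begin{prop}
For every $q$ and $t\ge2$, the weight distributions of the MHRD codes of distance $2$ in $\cH_{q,t}$ affinely span the whole space
\[
\Big\{(c_0,\ldots,c_t)\in\mathbb R^{t+1}: c_0=1,\ c_1=0,\ \sum_ic_i=q^{t(t-1)}\Big\}.
\]
\end{prop}

\begin{proof}
The space has dimension $t-2$, so by \eqref{eq:moments} it suffices to find $t-1$ anisotropic systems of order $t$ with linearly independent weight distributions.

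Put $P_k(Z)=\sum_{h\in\cA_k}Z^{\rank h}$. The polynomial $P_1$ has the single root $\zeta=-1/(q-1)$. For even $k$, summing \eqref{eq:gauss} over $\cA_k$ gives $\sum_hb^{\kappa(h)}=1$, so $2(q^k-1)/(q+1)$ forms have rank $k-1$. Therefore
\[
P_k(\zeta)=1-\frac{q^k-1}{(q-1)^k}\quad(k\text{ odd}),\qquad P_k(\zeta)=1-\frac{q^k-1}{(q+1)(q-1)^{k-1}}\quad(k\text{ even}),
\]
which is negative for $k\ge3$. The $t-1$ polynomials $P_1^t$ and $P_kP_1^{t-k}$, $3\le k\le t$, enumerate block diagonal sums. They vanish to different orders at $\zeta$, so they are linearly independent.
\end{proof}

\subsection{The Number of Weight Distributions}

We first show that the weight distribution of an arbitrary code appears, shifted, within that of an anisotropic system.

\begin{lem}\label{lem:embed}
Let $k$ be odd, $k\le w$ and $t\ge k+2w+2$. For every linear map $M:\F_q^k\to\cH_{q,w}$ there is an MHRD code of distance $2$ in $\cH_{q,t}$ with
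\[
c'_{k+i}=\big|\{z\ne0:\rank M(z)=i\}\big|\qquad(0\le i\le w).
\]
\end{lem}

\begin{proof}
Pad $M(z)$ with zeros to order $t-k$, and fix a linear bijection $S:\F_q^k\to\cA_k$. The matrices
\[
\diag\big(J+M(z),\,S(z)\big),\qquad J\in\cA_{t-k},\ z\in\F_q^k,
\]
form a space of dimension $t$. Those with $z=0$ force the first block of a common zero to vanish, and the rest then force the second block to vanish. So the space is an anisotropic system.

If $J=0$ and $z\ne0$, the rank is $k+\rank M(z)$. If $J\ne0$, the rank is at least $t-k-1$ for $z=0$, and at least $(t-k-1-w)+k$ for $z\ne0$. Both bounds exceed $k+w$.
\end{proof}

To apply the lemma we convert quadratic equations into a rank condition. Conversions of this kind are standard in the study of the minimum rank problem \cite{BFS}.

\begin{thm}
Let $n\ge2$ be even and $t\ge37n+14q+1$. The MHRD codes of distance $2$ in $\cH_{q,t}$ have at least $q^{n^2}$ different weight distributions. In particular, for $t$ sufficiently large in terms of $q$, the number of distributions lies between $q^{t^2/1400}$ and $q^{t^2}$.
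\end{thm}

\begin{proof}
Let $(a_{ij})$ be any $n\times n$ array of integers in $\{0,\ldots,q-1\}$. We construct a code whose weight distribution determines the array.

A vector $e\in\F_q^\ell$ is a standard unit vector if and only if it satisfies the $\ell$ equations $\sum_je_j=1$ and $e_j(e_1+\cdots+e_{j-1})=0$ for $2\le j\le\ell$. Take unknowns $p,e,x\in\F_q^n$ and $g,u\in\F_q^{q-1}$. Require $p$, $e$ and $g$ to be standard unit vectors, and add the equations
\begin{align*}
x_\ell(e_1+\cdots+e_\ell)&=0&&(1\le\ell\le n),\\
u_\gamma&=\sum_{(i,j):\,a_{ij}<\gamma}p_ie_j&&(1\le\gamma\le q-1),\\
\sum_\gamma g_\gamma u_\gamma&=0.
\end{align*}
With $k=3n+2q-1$, which is odd, there are $k$ equations of degree at most $2$ in $k-1$ unknowns. Suppose that the nonzero entries of $p,e,g$ are in positions $i,j,\gamma$. Then $u$ is determined, there are $q^{j-1}$ choices for $x$, and the last equation holds exactly when $\gamma\le a_{ij}$. The number of solutions with a given $i$ is therefore
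\[
N_i=\sum_{j=1}^na_{ij}q^{j-1}.
\]

Name the unknowns $z_1,\ldots,z_{k-1}$ and adjoin a variable $z_0$. Homogenise the equations to degree $2$, and write them as $\beta_\ell(z,z)=0$ with $\beta_1,\ldots,\beta_k$ bilinear. Let $M_0(z)$ be the $(2k-1)\times k$ matrix of the linear map
\[
v\longmapsto\big((z_0v_\ell-z_\ell v_0)_{1\le\ell<k},\ (\beta_\ell(z,v))_{1\le\ell\le k}\big).
\]
For $z_0\ne0$ its kernel lies in $\F_qz$. So its rank is $k-1$ if $z/z_0$ is a solution, and $k$ otherwise. Let $D(z)$ be the $n\times n$ diagonal matrix with entries $p_\ell+\cdots+p_n$, $1\le\ell\le n$. It has rank $i$ when $p$ is a nonzero multiple of the $i$th unit vector. Put
\[
M_1(z)=\diag\big(M_0(z),\,D(z),\,D(z),\,z_0I_{2n+2}\big).
\]
If $z_0=0$, then $\rank M_1(z)\le k+2n$. If $z_0\ne0$, the rank is $k+2n+1+2\rank D(z)$ when $z/z_0$ is a solution, and one more when it is not. By parity, for $1\le i\le n$ exactly $(q-1)N_i$ vectors $z$ give rank $k+2n+1+2i$.

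The matrix
\[
M(z)=\begin{pmatrix}0&M_1(z)\\M_1(z)^{\mathsf T}&0\end{pmatrix}
\]
is Hermitian of order $w=17n+6q$, is linear in $z$, and has twice the rank of $M_1(z)$. Since $k+2w+2=37n+14q+1$, Lemma \ref{lem:embed} gives an MHRD code whose dual weight distribution determines every $N_i$, and hence the array. By \eqref{eq:moments}, the $q^{n^2}$ arrays give codes with different weight distributions.

For the last statement, take $n$ as large as possible and note that $37^2<1400$. The upper bound holds because each of $c_1',\ldots,c_t'$ is less than $q^t$.
\end{proof}

\end{document}
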